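# Minimax Regret of Entropy and Wasserstein Utility Bandits via Higher-Order Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples from $K$ unknown $s$-Hölder densities on the $d$-dimensional torus, bounded away from zero, and wants their mixture to maximize a concave statistical utility. We determine the minimax regret over $T$ rounds, up to logarithmic factors, for all $s$, $d$ and $2\le K\le T$. For entropies and smooth $f$-divergences it is $\sqrt{KT}+T(\sqrt K/T)^{4s/(d+4s)}$. For the squared Wasserstein distance to the uniform law it is
$$\sqrt{KT}+T\max_{j\ge1}\big(K/T^{j+1}\big)^{2(s+1/j)/(d+4s)},$$
and each of these infinitely many terms dominates for some $(s,d)$.

The algorithm uses a higher-order estimator of the influence function, with small bias and a variance that may diverge. The lower bound hides the best arm in local parity constraints.

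## 1 Introduction

In many sequential sampling problems the learner is judged by the law of the data it collects. One may want a pool of generative models to produce diverse output, or data from several sources to resemble a target population. The best policy then mixes the arms. If arm $k$ has law $P^k$, the task is to find weights $w$ maximizing $\mathfrak U(\sum_k w_kP^k)$ for a known concave functional $\mathfrak U$.

Carrasco and Cholaquidis (2026) proposed to use the influence function of $\mathfrak U$ as the reward in mirror ascent. Their bound is an optimization term plus the accumulated bias of a plug-in influence function. It gives regret of order $\sqrt T$ against a truncated simplex, provided each empirical arm law converges at rate $n^{-1/2}$ in a metric controlling the influence function. They verify this for the variance and for the Wasserstein distance on the line. The condition fails for the Wasserstein distance in higher dimension, and the influence function of the entropy is not even defined at an empirical law. When the influence function is hard to estimate, how much regret is unavoidable, and how does this cost depend on the number of arms?

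We answer this question for $s$-Hölder arm densities on $\mathbb T^d$ that are bounded below. Up to a power of $\log T$, the minimax regret against the full simplex is
$$\sqrt{KT}+T\max_{j\ge1}\Big(\frac{K}{T^{j+1}}\Big)^{\frac{2(s+\beta/j)}{d+4s}}.\tag{1}$$
Here $\beta=0$ for entropies and smooth $f$-divergences, and $\beta=1$ for the squared Wasserstein distance to the uniform law. The upper bound holds for every smooth positive target. Theorem 3 is the precise statement.

For $\beta=0$ the maximum is at $j=1$. The second term is then $T$ times the rate $n^{-4s/(d+4s)}$ for estimating an integral functional, evaluated at $n=T/\sqrt K$. Studying each arm separately would give $n=T/K$, and a cost additive in the number of arms would give $n=T$. The truth is their geometric mean. For $\beta=1$ every order $j$ of the Taylor expansion of the Kantorovich potential produces its own regime, with effective sample size $T/K^{1/(j+1)}$.

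The difficulty is that the per-round regret in (1) can be polynomially smaller than the squared error of any estimator of the influence function. We therefore make only the bias of the estimator small and let the bandit algorithm average out its variance. Curvature of the utility squares the bias. We must also keep the nonparametric part of the problem from paying a factor $K$ when the sampling weights move.

Bandits with concave objectives of finitely many parameters were studied by Agrawal and Devanur (2014) and Berthet and Perchet (2017). Cassel et al. (2023) and Tatlı et al. (2025) treat risk criteria for real rewards. Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) treat mixtures of generative models under kernel and moment-based scores. These works concern quantities estimable at the parametric rate. For the related problem of multi-distribution learning, Zhang et al. (2024) prove sample bounds additive in $K$ and the complexity of the class. To our knowledge, (1) is the first minimax characterization for entropy or multivariate Wasserstein utilities over smoothness classes.

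Several ingredients have earlier origins. Truncated higher-order expansions come from functional estimation (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008), as does undersmoothing with sample splitting (Newey and Robins, 2018). We use the averaging scheme of Cutkosky (2019), an exploration bonus in the style of Auer et al. (2002), and moment matching as in Lepski et al. (1999). The factor $\sqrt K$ at $j=1$ is a sequential counterpart of the trade-off for testing with unequal sample sizes (Bhattacharya and Valiant, 2015; Gerber and Polyanskiy, 2022).

Section 2 sets up the model. Section 3 constructs the influence-function estimator, Section 4 gives the algorithm, and Section 5 bounds its regret. Section 6 proves the lower bounds. Section 7 checks the hypotheses for the two families of utilities, and Section 8 concludes.

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ for integration on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and for the Euclidean inner product, and $\|\cdot\|_r$ for the $L^r$ norm. The Hölder norm satisfies $\|1\|_{C^s}=1$ and $\|\cdot\|_\infty\le\|\cdot\|_{C^s}$. For integer $s$, $C^s$ means $C^{s-1,1}$. A subscript $0$ on a function space means zero integral. The Fourier multiplier $\Lambda$ has symbol $(1+4\pi^2|\xi|^2)^{1/2}$, and $\|a\|_{H^\tau}=\|\Lambda^\tau a\|_2$.

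Constants $c,C>0$ depend only on $s$, $d$, the utility and the radius $L$ below. Given a sample size $n\ge2$, $X\lessapprox Y$ means $X\le C(\log n)^CY$.

Fix a smooth radial nonincreasing $\chi$ equal to $1$ on $|\xi|\le1/2$ and to $0$ on $|\xi|\ge1$. Let $\chi_\ell$ be the multiplier with symbol $\chi(2^{-\ell}\xi)$. For $\ell\ge1$, the operator $\Pi_\ell=\chi_\ell-\chi_{\ell-1}$ is an $L^2$ contraction. It maps into the space $E_\ell$ of real trigonometric polynomials with frequencies $2^{\ell-2}\le|\xi|\le2^\ell$. For $\beta\in\{0,1\}$ we use the standard bounds
$$\begin{gathered}\|\chi_\ell a\|_\infty\le C\|a\|_\infty,\qquad \|a-\chi_\ell a\|_\infty\le C2^{-s\ell}\|a\|_{C^s},\\ \|\Lambda^{-\beta}a\|_r\le\|a\|_r,\qquad \|\Lambda^{-\beta}a\|_r\le C2^{-\beta\ell}\|a\|_r\quad(a\in E_\ell).\end{gathered}\tag{2}$$
If $a\in C_0^s$ and $\alpha<s$, then $a=\sum_{\ell\ge1}\Pi_\ell a$, with absolute convergence in $C^\alpha$.

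## 2 Statistical utility bandits with smooth arms

### 2.1 Bandit sampling model

Fix $s>0$ and $L>1$. The $K\ge2$ arms have unknown densities $p^1,\dots,p^K$ in
$$\mathcal M=\Big\{p:\ \int p=1,\quad p\ge1/L,\quad \|p\|_{C^s}\le L\Big\}.$$
In round $t$ the learner chooses $\mathsf w_t$ in the simplex $\Delta\subset\mathbb R^K$ as a function of the past. It draws $\mathsf A_t\sim\mathsf w_t$ and observes a fresh sample $\mathsf R_t$ from $p^{\mathsf A_t}$.

Put $p^w=\sum_kw_kp^k$, $U(w)=\mathfrak U(p^w)$ and $U^\star=U(w^\star)=\max_\Delta U$. The regret and the minimax regret are
$$\mathsf{Reg}(T)=\sum_{t=1}^T\big(U^\star-U(\mathsf w_t)\big),\qquad \mathcal R(K,T)=\inf_{\text{policies}}\ \sup_{p^1,\dots,p^K\in\mathcal M}\mathbb E[\mathsf{Reg}(T)].$$

### 2.2 Concave statistical utilities over mixtures

Fix $0<\alpha<\min(s,1)$, and let $\mathcal D$ be the set of strictly positive densities in $C^\alpha$. It is open in $1+C_0^\alpha$, and $\mathcal M$ is a compact convex subset of it.

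**Assumption 1.** For some $\beta\in\{0,1\}$, the utility is Fréchet differentiable on $\mathcal D$ with $D\mathfrak U(p)[a]=\langle\Phi(p),a\rangle$, where $\Phi:\mathcal D\to H_0^\beta$ is infinitely differentiable. The symmetric forms
$$\Psi_p(a_0,\dots,a_j)=D^{j+1}\mathfrak U(p)[a_0,\dots,a_j]=\langle a_0,D^j\Phi(p)[a_1,\dots,a_j]\rangle$$
satisfy, for constants $0<\mu\le\kappa$ and $C_j$,
$$\mu\|a\|_{H^{-\beta}}^2\le-\Psi_p(a,a)\le\kappa\|a\|_{H^{-\beta}}^2,\tag{3}$$
$$|\Psi_p(a_0,\dots,a_j)|\le C_j\|a_0\|_{H^{-\beta}}\,\|\Lambda^{-\beta}a_1\|_{2j}\prod_{i=2}^j\|a_i\|_{2j},\tag{4}$$
for all $p\in\mathcal M$, $j\ge1$ and directions in $C_0^\alpha$.

The function $\Phi(p)$ is the influence function, up to an additive constant. By compactness, $\mathfrak U$ and $\Phi$ are bounded on $\mathcal M$. Section 7 verifies the assumption in the following two cases.

**Example 1: Integral utilities ($\beta=0$).** Let $\mathfrak U(p)=\int\phi(x,p(x))\,dx$, where $\phi(x,t)$ is smooth on $\mathbb T^d\times(0,\infty)$ and $\partial_t^2\phi<0$. This includes the differential entropy. It also includes minus the Kullback–Leibler, $\chi^2$ and squared Hellinger divergences from any smooth positive target.

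**Example 2: Wasserstein utility ($\beta=1$).** Let $\mathfrak U(p)=-\frac12W_2^2(p,q)$, where $q$ is a known smooth positive density.

### 2.3 The rate function

For $n\ge K$ and $j\ge1$ define
$$\varepsilon_0(n)=\sqrt{K/n},\qquad \varepsilon_j(n)=\Big(\frac K{n^{j+1}}\Big)^{\frac{2(s+\beta/j)}{d+4s}},\qquad \varepsilon(n)=\max_{j\ge0}\varepsilon_j(n).$$
Put $\theta_j=2(j+1)(s+\beta/j)/(d+4s)$. Since $\varepsilon_j(n)\le(K/n)^{\theta_j}$, only $j=0$ and the finitely many $j$ with $\theta_j<1/2$ affect the maximum. Hence $n^{-1/2}\le\varepsilon(n)\le1$, and $\sqrt n\,\varepsilon(n)$ is nondecreasing. When $n$ is fixed we write
$$\varepsilon=\varepsilon(n),\qquad V=n\varepsilon^2/K\ge1.$$

The *weight* of a tuple $(\ell_1,\dots,\ell_i)$ of positive integers is $y=\beta\max_m\ell_m+s\sum_m\ell_m$. The tuple is *admissible* if $2^{-2y}\ge\varepsilon$. Subtuples of admissible tuples are admissible, and their entries are at most $C\log n$.

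**Lemma 1.** Every admissible tuple satisfies $2^{-4\beta\max_m\ell_m}\prod_{m=1}^i(2^{d\ell_m}/n)\le V$.

*Proof.* Let $\Sigma=\sum_m\ell_m$, so that $y\ge(s+\beta/i)\Sigma$. With $b=(d+4s)/(s+\beta/i)$, the left side equals
$$2^{(d+4s)\Sigma-4y}n^{-i}\le2^{(b-4)y}n^{-i}.$$
If $b\le4$, this is at most $1$. Otherwise it is at most $\varepsilon^2\varepsilon^{-b/2}n^{-i}$, and $\varepsilon^{-b/2}\le\varepsilon_i(n)^{-b/2}=n^{i+1}/K$. ∎

## 3 Influence functions and gradient estimation

Let $J=\lceil d/s\rceil$. In this section $\mathsf P_0,\dots,\mathsf P_J$ are the empirical laws of $J+1$ independent samples of size $n$ from one density $p\in\mathcal M$.

We first need a crude pilot estimator. Take $2^\ell\asymp n^{1/(2s+2d)}$ and a finite $1/n$-net of $\mathcal M$ in the supremum norm. Let $\tilde{\mathsf p}$ be the point of the net whose Fourier coefficients with $|\xi|\le2^\ell$ are closest to those of $\mathsf P_0$ in the sum of absolute differences. By (2) and Hoeffding's inequality, the $L^{2J+2}(\mathbb P)$ norm of $\|\tilde{\mathsf p}-p\|_\infty$ is at most $C(2^{-s\ell}+2^{d\ell}n^{-1/2})$. Therefore
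$$\mathbb E\|\tilde{\mathsf p}-p\|_\infty^{2J+2}\le C/n.\tag{5}$$

Our estimator is the Taylor expansion of $\Phi$ at the pilot, restricted to admissible frequencies:
$$\hat{\mathsf f}=\Phi(\tilde{\mathsf p})+\sum_{j=1}^J\frac1{j!}\sum_{\substack{(\ell_1,\dots,\ell_j)\\ \text{admissible}}}D^j\Phi(\tilde{\mathsf p})\big[\Pi_{\ell_1}(\mathsf P_1-\tilde{\mathsf p}),\dots,\Pi_{\ell_j}(\mathsf P_j-\tilde{\mathsf p})\big].\tag{6}$$

**Proposition 1.** Under Assumption 1, let $\bar{\mathsf f}=\mathbb E[\hat{\mathsf f}\mid\tilde{\mathsf p}]$. For every fixed $a\in\mathcal M-\mathcal M$,
$$\mathbb E\|\bar{\mathsf f}-\Phi(p)\|_{H^\beta}^2\lessapprox\varepsilon,\qquad \mathbb E\langle\hat{\mathsf f}-\bar{\mathsf f},a\rangle^2\lessapprox V/n,\qquad \mathbb E\|\hat{\mathsf f}\|_2^2\lessapprox V.$$

*Proof.* *Bias.* By independence, $\bar{\mathsf f}$ is (6) with every $\mathsf P_m$ replaced by $p$. Expand $\Phi(p)$ to order $J$ along the segment from $\tilde{\mathsf p}$, which lies in $\mathcal M$. By (4), the remainder has $H^\beta$ norm at most $C\|p-\tilde{\mathsf p}\|_\infty^{J+1}$. Its mean square is at most $C/n\le C\varepsilon$ by (5).

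Next decompose $p-\tilde{\mathsf p}=\sum_\ell\Pi_\ell(p-\tilde{\mathsf p})$ in each argument. By (2), (4) and symmetry, a tuple of weight $y$ contributes at most $C2^{-y}$ in $H^\beta$. There are at most $Cm^J$ tuples of weight at most $m$, and those omitted from (6) have $2^{-y}<\sqrt\varepsilon$. Their total contribution is thus $\lessapprox\sqrt\varepsilon$. This proves the first bound.

*Reduction to Gaussian noise.* Condition on $\tilde{\mathsf p}$ and write $\Pi_{\ell_m}(\mathsf P_m-\tilde{\mathsf p})=\mathsf Z_m+b_m$, where $\mathsf Z_m=\Pi_{\ell_m}(\mathsf P_m-p)$ and $\|b_m\|_\infty\le C$. After relabelling, and up to the factors $1/j!$, the difference $\hat{\mathsf f}-\bar{\mathsf f}$ is a sum of at most $C(\log n)^J$ terms
$$\mathsf g=D^j\Phi(\tilde{\mathsf p})[\mathsf Z_1,\dots,\mathsf Z_i,b_{i+1},\dots,b_j],\qquad i\ge1,\quad \ell_1\ge\dots\ge\ell_i.$$
Since $\mathbb E\|\bar{\mathsf f}\|_2^2\lessapprox1$, it suffices to prove $\mathbb E\langle\mathsf g,a\rangle^2\le CV/n$ and $\mathbb E\|\mathsf g\|_2^2\lessapprox V$.

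Let $\Gamma_m$ be independent standard Gaussian vectors in the spaces $E_{\ell_m}$. For $e\in E_{\ell_m}$,
$$\mathbb E\langle\mathsf Z_m,e\rangle^2\le\frac Ln\|e\|_2^2=\frac Ln\,\mathbb E\langle\Gamma_m,e\rangle^2.$$
Replacing the $\mathsf Z_m$ one at a time by $\sqrt{L/n}\,\Gamma_m$ therefore cannot decrease the second moment of any linear functional of $\mathsf g$. Summing over a basis gives the same conclusion for $\mathbb E\|\mathsf g\|_2^2$. We make this replacement. At each point, $\Gamma_m(x)$ is Gaussian with variance $\dim E_{\ell_m}$, so $\mathbb E\|\Gamma_m\|_{2j}^2\le C2^{d\ell_m}$.

Put $M=\prod_{m=2}^i(2^{d\ell_m}/n)$, and read $\ell_2$ as $0$ below if $i=1$. Lemma 1 gives
$$2^{-4\beta\ell_2}M\le V,\qquad 2^{(d-4\beta)\ell_1}M/n\le V.\tag{7}$$

*Variance in a fixed direction.* Given the other variables, the second moment of a linear functional of $\Gamma_1$ is its squared norm on $E_{\ell_1}$. Bound this norm by (2) and (4), placing the $E_{\ell_1}$ argument first and, if $i\ge2$, $\Gamma_2$ second. This gives
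$$\mathbb E\langle\mathsf g,a\rangle^2\le Cn^{-1}2^{-2\beta(\ell_1+\ell_2)}M\le CV/n.$$

*Variance in $L^2$.* By (2), (4) and (7), the frequencies $|\xi|>2^{\ell_1}$ contribute at most
$$2^{-2\beta\ell_1}\,\mathbb E\|\mathsf g\|_{H^\beta}^2\le C2^{(d-4\beta)\ell_1}M/n\le CV.$$
The other nonzero frequencies are covered by the spaces $E_{\ell_0}$ with $1\le\ell_0\le\ell_1$. The mean square of the projection of $\mathsf g$ on $E_{\ell_0}$ is $\mathbb E\langle\mathsf g,\Gamma_0\rangle^2$, for an independent standard Gaussian $\Gamma_0\in E_{\ell_0}$. Repeat the fixed-direction argument with $\Gamma_0$ in the second position. The result is at most
$$Cn^{-1}2^{-2\beta\ell_1}2^{(d-2\beta)\ell_0}M.$$
This expression is monotone in $\ell_0\in[0,\ell_1]$. At $\ell_0=\ell_1$ it is at most $CV$ by (7). The same holds at $\ell_0=0$, because $1/n\le\varepsilon\le2^{-2\beta\ell_1}$. Summing over $\ell_0$ finishes the proof. ∎

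## 4 The higher-order influence-function ascent algorithm

The algorithm works in phases. Each phase estimates $\Phi$ at the current mixture and then climbs a quadratic model of the utility.

Let $\ell_*\ge0$ be the largest integer with $2^{-2(s+\beta)\ell_*}\ge\varepsilon$, and put $S=\kappa\Lambda^{-2\beta}\chi_{\ell_*}$. This operator is positive semidefinite, has rank at most $Cn^C$, and has norm at most $C$ on $L^2$ and on $L^\infty$. Lemma 1 gives
$$\operatorname{tr}S^2\le C\sum_{\ell=0}^{\ell_*}2^{(d-4\beta)\ell}\lessapprox nV.\tag{8}$$
The operators $S$ and $\kappa\Lambda^{-2\beta}$ differ only at frequencies above $2^{\ell_*-1}$. By (2), therefore,
$$0\le\kappa\|a\|_{H^{-\beta}}^2-\langle a,Sa\rangle\le C\varepsilon\qquad(a\in\mathcal M-\mathcal M).\tag{9}$$
Set $\rho^2=C_0(1+\operatorname{tr}S^2/n)(\log n)^3\lessapprox V$, with $C_0$ chosen in Lemma 2.

**Algorithm 1 (one phase, with input $w\in\Delta$ and $n\ge K$).**

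1. Put $v=(1-K/n)w+\mathbf 1/n$ and play $v$ for $(J+2)n$ rounds. Compute $\hat{\mathsf f}$ from the first $(J+1)n$ observations. Let $\mathsf P_*$ be the empirical law of the last $n$. Set
$$\mathsf f=\hat{\mathsf f}+2S\mathsf P_*,\qquad \eta=(2nKL)^{-1/2}(\|\mathsf f\|_2+2\rho)^{-1}.$$

2. Restart the clock. Let $\mathsf N_{t,k}$ and $\mathsf P_t^k$ be the number of pulls and the empirical law of arm $k$ since the restart, with $\mathsf P_t^k=0$ if $\mathsf N_{t,k}=0$. For $t=1,\dots,2n$:

   (a) Put $\mathsf u_t=v$ if $t\le n$, and $\mathsf u_{t,k}\propto\exp\big(\sum_{n<i<t}\mathsf Y_{i,k}\big)$ if $t>n$.

   (b) Play $\mathsf w_t=t^{-1}\sum_{i\le t}\mathsf u_i$.

   (c) If $t>n$, put $\widehat{\mathsf P}_t=\sum_k\mathsf w_{t,k}\mathsf P_{t-1}^k$ and
$$\mathsf f_t=\mathsf f-2\,\mathbf 1_{\{\|S\widehat{\mathsf P}_t\|_2\le\rho\}}S\widehat{\mathsf P}_t,\qquad \mathsf Y_{t,k}=\min\Big\{1,\frac{\eta\,\mathbf 1_{\{\mathsf A_t=k\}}\mathsf f_t(\mathsf R_t)}{\mathsf w_{t,k}}\Big\}+\frac1{2nK\mathsf w_{t,k}}.$$

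3. Return $\mathsf w_{2n}$.

Step 2 aims at the concave function
$$F(x)=\langle\mathsf f,p^x\rangle-\langle p^x,Sp^x\rangle,\qquad \partial_kF(x)=\langle\mathsf f-2Sp^x,p^k\rangle.$$
Write $\mathsf G_{t,k}=\langle\mathsf f_t,p^k\rangle$. In the next two lemmas, expectations are conditional on Step 1. The first rests on the fact that averaging the weights keeps the effective sample size near $n$, whatever the value of $K$.

**Lemma 2.** If $C_0$ is large enough, then $\mathbb E\|\mathsf G_t-\nabla F(\mathsf w_t)\|_\infty\lessapprox\sqrt{K/n}$ for $n<t\le2n$.

*Proof.* Let $\mathsf N^+_{t,k}=\max(1,\mathsf N_{t-1,k})$. Each of the following holds, simultaneously for all $t\le2n$ and all arms, with probability at least $1-1/n$:
$$\sum_{i\le t}\mathsf w_{i,k}\le C\,\mathsf N^+_{t,k}\log n,\tag{10}$$
$$|\langle\mathsf P^k_{t-1}-p^k,Sp^{k'}\rangle|\le C\sqrt{\log n/\mathsf N^+_{t,k}},\tag{11}$$
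$$\Big\|\sum_{i\le2n}S\delta_{\mathsf R_i}\otimes S\delta_{\mathsf R_i}\Big\|_{\mathrm{op}}\le C(n+\operatorname{tr}S^2\cdot\log n).\tag{12}$$

For (10), apply the maximal inequality to the supermartingale $\exp(\frac12\sum_{i\le t}\mathsf w_{i,k}-\mathsf N_{t,k})$. For (11), use $\|Sp^{k'}\|_\infty\le C$, Hoeffding's inequality, and a union bound over $k$, $k'$ and the number of pulls.

For (12) we use the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric $m\times m$ matrices starting at zero, whose increments have largest eigenvalue at most $R$ and whose predictable quadratic variation has norm at most $\sigma^2$. Its largest eigenvalue exceeds $x$ with probability at most $m\exp(-x^2/(2\sigma^2+2Rx/3))$. The summands in (12) have rank one, norm $R=\operatorname{tr}S^2$, and conditional mean at most $LS^2$. After centering them we may take $\sigma^2=CnR$ and $m\le Cn^C$, which gives (12).

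Now observe that $\sum_{i\le t}\mathsf w_{i,k}\ge t^{-1}\sum_{i\le t}(t-i+1)\mathsf u_{i,k}$. By Cauchy–Schwarz,
$$\frac{\mathsf w_{t,k}^2}{\sum_{i\le t}\mathsf w_{i,k}}\le\frac1t\sum_{i\le t}\frac{\mathsf u_{i,k}}{t-i+1}.$$
Summing over $k$ and using (10), we obtain for $t>n$
$$\sum_k\mathsf w_{t,k}^2/\mathsf N^+_{t,k}\le C(\log n)^2/n.\tag{13}$$

The function $S\widehat{\mathsf P}_t$ is a linear combination of the $S\delta_{\mathsf R_i}$, and (13) bounds the sum of its squared coefficients. With (12), this gives $\|S\widehat{\mathsf P}_t\|_2\le\rho$ for large $C_0$. Then (11), (13) and Cauchy–Schwarz give
$$\|\mathsf G_t-\nabla F(\mathsf w_t)\|_\infty\le C\sqrt{K(\log n)^3/n}.$$
On the exceptional event, of probability at most $3/n$, the error is at most $C$, again because $\|Sp^k\|_\infty\le C$. ∎

**Lemma 3.** For every $u\in\Delta$ and $n<t\le2n$,
$$\frac{t-n}{t}\big(F(u)-F(v)\big)-\mathbb E\big[F(\mathsf w_t)-F(v)\big]\lessapprox(\|\mathsf f\|_2+\sqrt V)\sqrt{K/n}.$$

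*Proof.* We have $(i-1)(\mathsf w_i-\mathsf w_{i-1})=\mathsf u_i-\mathsf w_i$. Using concavity twice,
$$iF(\mathsf w_i)-(i-1)F(\mathsf w_{i-1})\ge F(\mathsf w_i)+\langle\nabla F(\mathsf w_i),\mathsf u_i-\mathsf w_i\rangle\ge F(u)-\langle\nabla F(\mathsf w_i),u-\mathsf u_i\rangle.$$
Sum over $n<i\le t$ and recall that $\mathsf w_n=v$. The left side of the lemma is then at most $t^{-1}\mathbb E\sum_i\langle\nabla F(\mathsf w_i),u-\mathsf u_i\rangle$. By Lemma 2 it suffices to bound this with $\mathsf G_i$ in place of $\nabla F(\mathsf w_i)$.

Let $\mathsf c_{i,k}=1/(2nK\mathsf w_{i,k})$. Since $\mathsf w_{i,k}\ge1/(2n)$, we have $\mathsf c_{i,k}\le1$. Given the past, the second entry of the minimum defining $\mathsf Y_{i,k}$ has mean $\eta\mathsf G_{i,k}$ and second moment at most $\mathsf c_{i,k}$. From $x-x^2\le\min(1,x)\le x$ we get
$$\eta\mathsf G_{i,k}\le\mathbb E_{i-1}\mathsf Y_{i,k}\le\eta\mathsf G_{i,k}+\mathsf c_{i,k},\qquad \mathbb E_{i-1}\mathsf Y_{i,k}^2\le4\mathsf c_{i,k},\qquad \mathsf Y_{i,k}\le2.$$
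Since $e^y\le1+y+2y^2$ for $y\le2$, the exponential weights satisfy, for every $k$,
$$\sum_i\mathsf Y_{i,k}-\log K\le\sum_i\log\langle\mathsf u_i,e^{\mathsf Y_i}\rangle\le\sum_i\langle\mathsf u_i,\mathsf Y_i+2\mathsf Y_i^2\rangle.$$
Hence $\eta\,\mathbb E\sum_i\langle\mathsf G_i,u-\mathsf u_i\rangle\le\log K+9\,\mathbb E\sum_i\langle\mathsf u_i,\mathsf c_i\rangle$.

The quantity $i\mathsf w_{i,k}$ has increments $\mathsf u_{i,k}$ and lies in $[1,2n]$ for $n\le i\le2n$. Thus
$$\sum_i\langle\mathsf u_i,\mathsf c_i\rangle\le\frac1K\sum_k\sum_i\frac{\mathsf u_{i,k}}{i\mathsf w_{i,k}}\le\log(2n).$$
The resulting bound $10\log(2n)/(\eta t)$ has the required order. ∎

## 5 Regret analysis

Write $e(w)=U^\star-U(w)$ and $\tau=\mu/(3\kappa)$. Up to the statistical error, a phase contracts the gap, and none of its rounds enlarges it.

**Proposition 2.** Under Assumption 1 there is $r_n\lessapprox\varepsilon(n)$ with the following property. Every weight vector $\mathsf w$ played by Algorithm 1 satisfies $\mathbb Ee(\mathsf w)\le e(w)+r_n$, and the output satisfies
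$$\mathbb Ee(\mathsf w_{2n})\le(1-\tau/2)\,e(w)+r_n.$$

*Proof.* Concavity and boundedness give $e(v)\le e(w)+CK/n$. This covers the rounds in which $v$ is played. Define
$$\mathsf b=\|\bar{\mathsf f}-\Phi(p^v)\|_{H^\beta},\qquad \zeta=\max_k\big|\langle\hat{\mathsf f}-\bar{\mathsf f}+2S(\mathsf P_*-p^v),\,p^k-p^v\rangle\big|.$$
Proposition 1 gives $\mathbb E\mathsf b^2\lessapprox\varepsilon$. Bounding the squared maximum by a sum also gives $\mathbb E\zeta\lessapprox\sqrt{KV/n}=\varepsilon$.

For $x\in\Delta$ and $a=p^x-p^v$,
$$F(x)-F(v)=\langle\hat{\mathsf f}+2S(\mathsf P_*-p^v),a\rangle-\langle a,Sa\rangle.$$
Put $\mathsf E=\mathsf b^2/(2\kappa)+\zeta+C\varepsilon$, so that $\mathbb E\mathsf E\lessapprox\varepsilon$. By (9) and Young's inequality,
$$\big|F(x)-F(v)-\langle\Phi(p^v),a\rangle+\kappa\|a\|_{H^{-\beta}}^2\big|\le\frac\kappa2\|a\|_{H^{-\beta}}^2+\mathsf E.\tag{14}$$
The upper bound in (3) and (14) imply
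$$U(x)-U(v)\ge F(x)-F(v)-\mathsf E\qquad\text{for all }x\in\Delta.\tag{15}$$

For $a^\star=p^{w^\star}-p^v$, the lower bound in (3) gives $\langle\Phi(p^v),a^\star\rangle\ge e(v)+\frac\mu2\|a^\star\|_{H^{-\beta}}^2$. Apply (14) at $u=v+\tau(w^\star-v)$. The quadratic terms cancel by the choice of $\tau$, leaving
$$F(u)-F(v)\ge\tau e(v)-\mathsf E.\tag{16}$$

Finally, $\mathbb E\|S\mathsf P_*\|_2^2\le C+\operatorname{tr}S^2/n$. With (8) and Proposition 1 this gives $\mathbb E\|\mathsf f\|_2\lessapprox\sqrt V$. Combining (15), Lemma 3 and (16), we find for $n<t\le2n$
$$\mathbb Ee(\mathsf w_t)-\Big(1-\tau\frac{t-n}t\Big)e(v)\lessapprox\varepsilon.\qquad∎$$

The full policy starts from any weight vector. For $i=0,1,\dots$ it runs a block of $\lceil(2/\tau)\log n_i\rceil$ phases with $n_i=2^iK$, passing each output to the next phase. It does not need to know $T$.

**Theorem 1.** Under Assumption 1, this policy satisfies
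$$\mathbb E[\mathsf{Reg}(T)]\le C(\log T)^C\,T\varepsilon(T)$$
for all $2\le K\le T$ and all $p^1,\dots,p^K\in\mathcal M$.

*Proof.* Iterating Proposition 2, the expected gap at the end of block $i$ is at most $C/n_i+2r_{n_i}/\tau$. During block $i$ it is at most its value at the start of the block plus $(1+2/\tau)r_{n_i}$.

We have $\varepsilon(n_{i-1})\le\sqrt2\,\varepsilon(n_i)$ and $\varepsilon(n_0)=1$. Every round of block $i$ therefore has expected gap at most $C(\log n_i)^C\varepsilon(n_i)$. The block has between $2n_i$ and $Cn_i\log n_i$ rounds, so the blocks begun by time $T$ have $n_i\le T$. Since $n_i\varepsilon(n_i)\le\sqrt{n_iT}\,\varepsilon(T)$, summing the geometric series proves the claim. ∎

## 6 Lower bounds

The lower bounds apply even to a learner that explores freely for $T$ rounds and is judged only on a final recommendation $\hat{\mathsf w}\in\Delta$. Let $m=\lceil20T/K\rceil\le21T/K$.

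**Lemma 4.** Let $\mathbb P_0,\dots,\mathbb P_K$ be the laws of the experiment under $K+1$ priors on $\mathcal M^K$. Suppose that, for each $k$, the run stopped before the $(m+1)$-th pull of arm $k$ has laws under $\mathbb P_0$ and $\mathbb P_k$ within $1/10$ in total variation. Then $\mathbb E_k[1-\hat{\mathsf w}_k]\ge1/3$ for some $k$.

*Proof.* Let $\mathsf N_k$ be the total number of pulls of arm $k$. By averaging, some $k$ satisfies
$$\mathbb E_0[\hat{\mathsf w}_k+\mathsf N_k/m]\le\frac1K+\frac T{Km}\le0.55.$$
The variable $(1-\hat{\mathsf w}_k)\mathbf 1_{\{\mathsf N_k\le m\}}\in[0,1]$ is a function of the stopped run. Its mean is at least $0.45$ under $\mathbb P_0$, and hence at least $0.35$ under $\mathbb P_k$. ∎

For $1/h\in\mathbb N$, split the torus into cells $x_i+[0,h)^d$. For $g$ supported in $(0,1)^d$, write $g_i(x)=g((x-x_i)/h)$.

Call an order $j\ge1$ *active* if there are $g,\tilde g\in C_c^\infty((0,1)^d)$ with zero integrals, and $z_0,c,C>0$, with the following property. For every such $h$ and every $p=1+\sum_iz_ig_i$ with $0\le z_i\le z_0$, we have $p\in\mathcal D$ and
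$$\langle\Phi(p),\tilde g_i\rangle=h^{d+2\beta}\varphi_i(z_i),\tag{17}$$
where $\varphi_i$ is a smooth function of $z_i$ alone, with $|\varphi_i|\le C$ and $\varphi_i^{(j)}\ge c$ on $[0,z_0]$.

**Theorem 2.** Suppose Assumption 1 holds, and let $j$ be zero or an active order. There is $c_j>0$ such that, for all $2\le K\le T$ and every learner,
$$\sup_{p^1,\dots,p^K\in\mathcal M}\mathbb E[U^\star-U(\hat{\mathsf w})]\ge c_j\,\varepsilon_j(T).$$
In particular, $\mathcal R(K,T)\ge c_jT\varepsilon_j(T)$.

*Proof.* The last claim follows from the first by taking $\hat{\mathsf w}=T^{-1}\sum_t\mathsf w_t$ and using concavity.

*The case $j=0$.* Choose a nonzero smooth $g$ with $1+zg\in\mathcal M$ for $|z|\le2$. Changing its sign if needed, $z\mapsto\mathfrak U(1+zg)$ has nonpositive slope at $0$. By (3), its slope on $[1,2]$ is at most $-c$.

Under $\mathbb P_0$ all arms equal $1+2g$. Under $\mathbb P_k$ arm $k$ is changed to $1+(2-\delta)g$, with $\delta$ a small multiple of $\sqrt{K/T}$. The stopped runs have Kullback–Leibler divergence at most $Cm\delta^2$, so Lemma 4 applies. Under $\mathbb P_k$ the loss is at least $c\delta(1-\hat{\mathsf w}_k)$, which proves this case.

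*The priors for $j\ge1$.* A small constant $\delta\in(0,1)$ will be chosen last. The other constants may depend on $j$ but not on $\delta$. By the first case we may assume $\varepsilon_0(T)\le\delta\varepsilon_j(T)$.

Define $h_*$ by $h_*^{j(d+4s)}=K/T^{j+1}$, so that $\varepsilon_j(T)=h_*^{2js+2\beta}$. Put $h=1/\lceil1/h_*\rceil\in[h_*/2,h_*]$. The inequality $\varepsilon_0(T)\le\varepsilon_j(T)$ reads $(Th_*^d)^j\le h_*^{4\beta}$, and therefore
$$\lambda:=Th^d\le1.$$

Let $a=a_0h^s$. For independent $\mathsf B_i\sim\mathrm{Bin}(j,1/2)$ and signs $\sigma_{k,i}$, put
$$z_i=a\mathsf B_i,\qquad p=1+\sum_iz_ig_i,\qquad p^k=p+\delta a^j\sum_i\sigma_{k,i}\tilde g_i.$$
Fix $a_0\le1$ small enough that $z_i\le z_0$, all these densities lie in $\mathcal M$, and $\|p-1\|_\infty$ and $\|p^k-p\|_\infty$ are at most $1/4$.

Under $\mathbb P_0$ all signs are independent and uniform. Under $\mathbb P_k$ those of arm $k$ are replaced by the parities $\sigma_{k,i}=(-1)^{j-\mathsf B_i}$. The mean value formula for finite differences gives, for smooth $\varphi$,
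$$\mathbb E\big[(-1)^{j-\mathsf B_i}\varphi(z_i)\big]=(a/2)^j\varphi^{(j)}(z')\quad\text{for some }z'\in[0,ja].\tag{18}$$

*The priors are hard to distinguish.* Fix $k$. For $k'\ne k$,
$$p^{k'}=\tfrac12(2p-1)+\tfrac12\big(1+2(p^{k'}-p)\big).$$
The second density depends only on the signs of arm $k'$. Under both $\mathbb P_0$ and $\mathbb P_k$ these are uniform and independent of $(p,p^k)$. Thus one randomized procedure simulates the stopped run, under either prior, from $T$ samples of $2p-1$ and $m$ samples of $p^k$.

Replace these sample sizes by independent Poisson variables with the same means. With probability at least $1/4$ both reach their integer means. The original total variation distance is therefore at most four times the Poissonized one.

The cells are now independent. After rescaling, one cell carries a Poisson process on two copies of the unit cube, with intensity $(1+zA+\sigma B)\,\omega$. Here $\omega$ is uniform on each copy, with masses $\lambda$ and $\lambda'=mh^d\le21\lambda/K$, and
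$$A=(2g,\,g),\qquad B=(0,\,\delta a^j\tilde g).$$
Both functions have zero $\omega$-integral. The likelihood ratio with respect to intensity $\omega$ is thus $\prod_x(1+zA(x)+\sigma B(x))$, where $x$ runs over the $\mathsf N$ points. It is at least $2^{-\mathsf N}$.

Let $\nu$ be the difference of the two laws of $(z,\sigma)$. The $\chi^2$ divergence in the cell is at most
$$\mathbb E_\omega\Big[2^{\mathsf N}\Big(\int\prod_x(1+zA+\sigma B)(x)\,d\nu\Big)^2\Big]=e^{\lambda+\lambda'}\sum_{r\ge0}\frac{2^r}{r!}\Big\|\int(zA+\sigma B)^{\otimes r}d\nu\Big\|_{L^2(\omega^{\otimes r})}^2.$$
The identity follows from $\mathbb E_\omega\prod_xH(x)=\exp\int(H-1)\,d\omega$ and the exponential series.

The measure $\nu$ annihilates $z^b\sigma^{b'}$ when $b'$ is even, and by (18) also when $b<j$. Each surviving term of the tensor power therefore has at least $j$ factors $zA$ and one factor $\sigma B$. We have $\|zA\|_{L^2(\omega)}\le Ca\sqrt\lambda$ and $\|B\|_{L^2(\omega)}\le C\delta a^j\sqrt{\lambda'}$, both bounded by $C$. The $r$-th norm is thus at most $C^r\delta a^{2j}\lambda^{j/2}\sqrt{\lambda'}$.

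Summing over $r$ and over the cells, the Kullback–Leibler divergence is at most
$$Ch^{-d}\delta^2a^{4j}\lambda^j\lambda'\le C\delta^2h^{j(d+4s)}T^{j+1}/K\le C\delta^2.$$
For small $\delta$, Pinsker's inequality and Lemma 4 give an arm $k$ with $\mathbb E_k[1-\hat{\mathsf w}_k]\ge1/3$.

*Missing that arm is costly.* Let $\Theta=a^{2j}h^{2\beta}\asymp\varepsilon_j(T)$. By (17),
$$\mathsf H_{k'}:=\langle\Phi(p),p^{k'}-p\rangle=\delta a^jh^{d+2\beta}\sum_i\sigma_{k',i}\varphi_i(z_i).$$
The function $p^w-p$ has zero mean on each cell and is bounded by $C\delta a^j$. Hence $\|p^w-p\|_{H^{-\beta}}\le C\delta a^jh^\beta$, using Poincaré's inequality on each cell when $\beta=1$. By (3),
$$|U(w)-\mathfrak U(p)-\langle w,\mathsf H\rangle|\le C\delta^2\Theta\qquad(w\in\Delta).$$

By (18), $\mathbb E_k\mathsf H_k\ge c\delta\Theta$, whereas $\mathbb E_k\mathsf H_{k'}=0$ for $k'\ne k$. Independence of the cells gives
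$$\mathbb E_k\|\mathsf H-\mathbb E_k\mathsf H\|_\infty\le C\delta a^jh^{2\beta}\sqrt{Kh^d}\le C\delta^2\Theta,$$
because $\sqrt{Kh^d}\le\varepsilon_0(T)\le\delta\varepsilon_j(T)\le C\delta a^j$. Comparing $\hat{\mathsf w}$ with arm $k$ alone,
$$\mathbb E_k[U^\star-U(\hat{\mathsf w})]\ge(c\delta/3-C\delta^2)\,\Theta.$$
A sufficiently small $\delta$ completes the proof. ∎

## 7 Applications

### 7.1 Integral utilities

**Proposition 3.** The utilities of Example 1 satisfy Assumption 1 with $\beta=0$, and the order $1$ is active.

*Proof.* Up to its mean, $\Phi(p)=\partial_t\phi(\cdot,p)$, which depends smoothly on $p$. Moreover
$$\Psi_p(a_0,\dots,a_j)=\int\partial_t^{j+1}\phi(x,p(x))\,a_0\cdots a_j\,dx.$$
Since $1/L\le p\le L$ on $\mathcal M$, (3) holds, and (4) is Hölder's inequality. Take any nonzero $g\in C_c^\infty((0,1)^d)$ with zero integral, and $\tilde g=-g$. Then (17) holds with
$$\varphi_i(z)=-\int\partial_t\phi\big(x_i+hy,\,1+zg(y)\big)g(y)\,dy.$$
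This function is bounded and satisfies $\varphi_i'\ge c\int g^2$ for $z\|g\|_\infty\le1/2$. ∎

### 7.2 Wasserstein utility

We use the following facts on periodic transport, due to Cordero-Erausquin (1999) and based on Caffarelli's regularity theory; see Manole et al. (2024, Section 2.2). For each $p\in\mathcal D$ there is a unique $u_p\in C_0^{2,\alpha}$ with $I+\nabla^2u_p\succ0$ solving
$$\mathcal G(u):=q(x+\nabla u)\det(I+\nabla^2u)=p.\tag{19}$$
The map $x+\nabla u_p$ is the optimal transport from $p$ to $q$, and $-u_p$ is a Kantorovich potential for half the squared distance.

**Proposition 4.** For every smooth positive target $q$, the utility of Example 2 satisfies Assumption 1 with $\beta=1$ and $\Phi(p)=u_p$.

*Proof.* The map $\mathcal G$ is smooth from $\{u\in C_0^{2,\alpha}:I+\nabla^2u\succ0\}$ to $\mathcal D$. Its derivative is
$$\mathcal Lv=A:\nabla^2v+b\cdot\nabla v=\operatorname{div}(A\nabla v),$$
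where $A=q(x+\nabla u)\operatorname{cof}(I+\nabla^2u)$ and $b=\det(I+\nabla^2u)\,(\nabla q)(x+\nabla u)$. The divergence form holds for smooth $u$ because cofactor matrices of gradients are divergence free. It extends to $u\in C^{2,\alpha}$, in the sense of distributions, by approximation.

By Schauder theory, $\mathcal L:C^{2,\alpha}\to C^\alpha$ is Fredholm of index zero. Its kernel consists of the constants and its range has zero mean, so it is an isomorphism from $C_0^{2,\alpha}$ to $C_0^\alpha$. The inverse function theorem and uniqueness show that $p\mapsto u_p$ is smooth. Kantorovich duality gives
$$\langle u_{p'},p'-p\rangle\le\mathfrak U(p')-\mathfrak U(p)\le\langle u_p,p'-p\rangle,$$
so $\Phi(p)=u_p$ and $D\Phi(p)=\mathcal L^{-1}$.

By compactness of $\mathcal M$, the matrices $A$ are uniformly elliptic, and $A,b$ are uniformly bounded in $C^\alpha$. If $\mathcal Lv=a$, then $-\Psi_p(a,a)=\int A\nabla v\cdot\nabla v\asymp\|a\|_{H^{-1}}^2$. This is (3).

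The $L^r$ estimates for elliptic operators with continuous coefficients (Gilbarg and Trudinger, 2001, Chapter 9; Giaquinta and Martinazzi, 2012, Chapter 7) give, for $2\le r<\infty$ and $v\in C_0^{2,\alpha}$,
$$\|v\|_{W^{2,r}}\le C_r\|\mathcal Lv\|_r,\qquad \|v\|_{W^{1,r}}\le C_r\|\Lambda^{-1}\mathcal Lv\|_r,\tag{20}$$
uniformly on $\mathcal M$. The usual lower-order terms are removed by interpolation and the energy estimate.

To prove (4), normalize $\|\Lambda^{-1}a_1\|_{2j}=1$ and $\|a_i\|_{2j}=1$ for $i\ge2$. For nonempty $N\subset\{1,\dots,j\}$, let $u_N$ and $A_N$ be the mixed derivatives of $u_p$ and $A$ with respect to $p$ in the directions $(a_i)_{i\in N}$. Put $r_N=2j/|N|$.

First suppose $1\notin N$. We claim
$$\|u_N\|_{W^{2,r_N}}+\|A_N\|_{r_N}\le C_j.\tag{21}$$
For a singleton, $\mathcal Lu_{\{i\}}=a_i$. For larger $N$, differentiating (19) expresses $\mathcal Lu_N$ as a sum over partitions of $N$ into at least two blocks. Each term is a bounded coefficient times a product containing one first or second spatial derivative of $u_{N'}$ for each block $N'$. Since $\sum1/r_{N'}=1/r_N$, induction, Hölder's inequality and (20) bound $u_N$. The matrix $A$ is a smooth function of $(x,\nabla u,\nabla^2u)$, so the chain rule then bounds $A_N$ in the same way.

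Now suppose $1\in N$. We claim $\|u_N\|_{W^{1,r_N}}\le C_j$. For $N=\{1\}$ this is (20). Otherwise, differentiating $\operatorname{div}(A\nabla u_{\{1\}})=a_1$ gives
$$\mathcal Lu_N=-\sum_{\emptyset\ne N'\subset N\setminus\{1\}}\operatorname{div}\big(A_{N'}\nabla u_{N\setminus N'}\big).$$
The operator $\Lambda^{-1}\operatorname{div}$ is bounded on $L^{r_N}$, so the claim follows by induction from (20), (21) and Hölder's inequality. For $N=\{1,\dots,j\}$ we have $r_N=2$, and the claim is (4). ∎

**Proposition 5.** If $q\equiv1$ and $d\ge2$, every order $j\ge1$ is active.

*Proof.* Let $\varrho$ be the distance from $y$ to the center $y_0$ of the unit cube, and take a nonzero $G\in C_c^\infty((0,1/2))$. Define
$$g(y)=\frac1d\operatorname{div}\big(G(\varrho)(y-y_0)\big),\qquad \psi_z(y)=-\int_\varrho^\infty t\big[(1+zG(t))^{1/d}-1\big]\,dt.$$
For small $z$, the function $\psi_z$ is smooth and compactly supported in the cube, and $I+\nabla^2\psi_z\succ0$. The map $y+\nabla\psi_z$ sends radius $\varrho$ to $R=\varrho(1+zG(\varrho))^{1/d}$. Its Jacobian is
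$$\frac{(R^d)'}{d\varrho^{d-1}}=1+z\big(G+\varrho G'/d\big)=1+zg.$$
Consequently $h^2\sum_i\psi_{z_i}((x-x_i)/h)$ solves (19) for $p=1+\sum_iz_ig_i$. It therefore equals $\Phi(p)$ up to a constant, and (17) holds with $\varphi_i(z)=\int\psi_z\tilde g$.

The function
$$\partial_z^j\psi_z\big|_{z=0}=-j!\binom{1/d}{j}\int_\varrho^\infty tG(t)^j\,dt$$
is not constant, since $1/d$ is not an integer. Take $\tilde g$ to be minus its Laplacian. Integration by parts gives $\varphi_i^{(j)}(0)>0$, and continuity provides $z_0$. ∎

### 7.3 Minimax regret

**Theorem 3.** Let $s>0$, $d\ge1$ and $L>1$. For all $2\le K\le T$,
$$c\,r(K,T)\le\mathcal R(K,T)\le C(\log T)^C\,r(K,T)$$
in each of the following cases.

1. For every integral utility of Example 1,
$$r(K,T)=\sqrt{KT}+T\big(\sqrt K/T\big)^{\frac{4s}{d+4s}}.$$

2. For the Wasserstein utility with uniform target,
$$r(K,T)=\sqrt{KT}+T\max_{j\ge1}\big(K/T^{j+1}\big)^{\frac{2(s+1/j)}{d+4s}}.$$

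In the second case the upper bound holds for every smooth positive target.

*Proof.* The upper bounds follow from Theorem 1 and Propositions 3 and 4. For $\beta=0$, $\varepsilon_j(T)$ decreases in $j\ge1$, so Theorem 2 with $j=0,1$ gives the lower bound.

For $\beta=1$ and $d\ge2$, apply Theorem 2 to $j=0$ and to the finitely many $j$ with $\theta_j<1/2$, which are active by Proposition 5. For $\beta=d=1$, every $\theta_j$ exceeds $1/2$, so $j=0$ suffices. ∎

**Remark 1.** For integral utilities, $\sqrt{KT}$ is the larger term exactly when $K\ge T^{1-4s/d}$. Up to logarithms, the number of samples needed to find an $\epsilon$-optimal mixture in expectation is $K\epsilon^{-2}+\sqrt K\,\epsilon^{-1-d/(4s)}$.

**Remark 2.** For the Wasserstein utility with $K=T^\gamma$ and $\gamma<1$, the order $j$ attains the maximum exactly when
$$\frac{1-\gamma}{j(j+1)}\le s\le\frac{1-\gamma}{j(j-1)},$$
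where the right side is infinite for $j=1$. That term exceeds $\sqrt{KT}$ once $d$ is large, so every order occurs. For fixed $K$, regret $\sqrt T$ is attainable up to logarithms if and only if
$$d\le4+4\min_{j\ge1}(js+1/j).$$
For Lipschitz densities this means $d\le12$.

**Remark 3.** For $d>2\beta$, the optimal squared error for estimating the density in $L^2$ ($\beta=0$) or the transport map ($\beta=1$) is $n^{-2(s+\beta)/(2s+d)}$; for the latter see Hütter and Rigollet (2021) and Manole et al. (2024). Every $\theta_j$ is strictly larger than this exponent. For example, with Lipschitz densities in dimension $12$, the squared error of the transport map is $n^{-2/7}$, while the per-round regret for fixed $K$ is $T^{-1/2}$ up to logarithms.

## 8 Concluding remarks

Influence-function ascent can be made minimax optimal, up to logarithms, even when the influence function cannot be estimated accurately. An estimator with bias $b$ and second moment $V$ leads here to a per-round cost of order $b^2+\sqrt{KV/T}$. The expansion (6) balances these two terms, and the parity construction shows that no other method improves on the result.

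The lower bounds contain no logarithms, and we have not determined whether the upper bounds need them. The algorithm assumes that $s$ and $L$ are known. We also leave open the Wasserstein lower bound for each individual nonuniform target, domains with boundary, and densities that may vanish.

## References

- Agrawal, S. and Devanur, N. R. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank–Wolfe. *NeurIPS*.
- Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. *NeurIPS*.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Carrasco, M. and Cholaquidis, A. (2026). Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140.
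- Cassel, A., Mannor, S. and Zeevi, A. (2023). A general framework for bandit problems beyond cumulative objectives. *Math. Oper. Res.* 48.
- Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.
- Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.
- Dibaei Nia, B. and Farnia, F. (2026). Mixture-Greedy for online generative model selection: is UCB necessary in diversity-aware multi-armed bandits? arXiv:2603.21716.
- Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Giaquinta, M. and Martinazzi, L. (2012). *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. Edizioni della Normale.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
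- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52. arXiv:2107.12364.
- Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Rezaei, P., Farnia, F. and Li, C. T. (2025). Be more diverse than the most diverse: optimal mixtures of generative models via Mixture-UCB bandit algorithms. *ICLR*.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
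- Tatlı, M., Mukherjee, A., Prashanth L. A., Shanmugam, K. and Tajer, A. (2025). Risk-sensitive bandits: arm mixture optimality and regret-efficient algorithms. *AISTATS*.
- Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Zhang, Z., Zhan, W., Chen, Y., Du, S. S. and Lee, J. D. (2024). Optimal multi-distribution learning. *COLT*.
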